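# On the Local Exactness of the Support Vector Machine

Claude

*Autonomous unpublished manuscript*

**Abstract**

A penalized estimator normally stays biased as long as its penalty is held fixed. Lin (2000) found an exception. With the first order spline kernel and a small fixed penalty, the support vector machine (SVM) converges to the Bayes rule itself at every point around which the class probability stays away from 1/2. He expected the argument to carry over to other kernels. We ask for which kernels the conclusion is true.

We consider a class of radial kernels with Fourier transform $e^{-\phi(|\omega|)}$, which includes the Matérn, stable and Gaussian kernels. With noisy labels, the conclusion holds in every dimension, at the rate $n^{-1/2}$, if $\int_1^\infty\phi(r)^2r^{-2}dr<\infty$. In one dimension, for regularly varying $\phi$, this condition is also necessary. For $\phi(r)=r^\beta$ the conclusion therefore holds exactly when $\beta<1/2$, although the kernel space contains nonconstant functions with flat pieces for all $\beta<1$. For these kernels we also find the exact order of the width of the biased layer at a jump of the class probability.

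**Key Words and Phrases:** Support Vector Machine, Bayes Rule, Regularization Bias, Reproducing Kernel, Logarithmic Integral.

## 1 Introduction

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of a pair $(X,Y)\in R^d\times\{-1,1\}$ with distribution $P$. Write $p(x)=Pr\{Y=1|X=x\}$. The Bayes rule is $\eta^*(x)=sign[p(x)-1/2]$. It minimizes the hinge risk $l(f)=E[1-Yf(X)]_+$ over all functions; see Lin (2002). We write $l_n$ for the sample version of $l$.

### 1.1 The SVM with a fixed penalty

Let $H_K$ be the reproducing kernel Hilbert space of a kernel $K$, with norm $\|\cdot\|$. The SVM $\hat f=\hat h+\hat b$ and its population version $f_\lambda=h_\lambda+b_\lambda$ minimize, respectively,

$$l_n(h+b)+\lambda\|h\|^2\qquad\text{and}\qquad l(h+b)+\lambda\|h\|^2$$

over $h\in H_K$ and $b\in R$. The functions $\hat h$ and $h_\lambda$ are unique. Any minimizing offset may be used unless we specify one.

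Theorem 1 of Lin (2000) treats the first order spline kernel on an interval. It states that if $p$ stays on one side of $1/2$ near $x_0$, and bounded away from it, then

$$\hat f(x_0)-\eta^*(x_0)=O_p(n^{-1/3}\lambda^{-2/3})\tag{1}$$

for all $\lambda$ below a threshold that does not depend on $p$ elsewhere. There is no bias term in (1). The penalty distorts the solution near the decision boundary, but the distortion stops completely after a finite distance.

Lin remarked that his reasoning should in principle extend to other common kernels. However, his proof truncates functions at $\pm1$ and pastes them together, and smoother spaces allow neither operation. For the Gaussian kernel, $f_\lambda$ is analytic and has no flat piece unless it is constant. One might guess that the bias vanishes whenever $H_K$ permits flat pieces. We show that this guess is wrong, and we find the correct condition.

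### 1.2 The kernels

Write $\tilde h(\omega)=\int e^{-i\omega\cdot x}h(x)dx$. We consider kernels $K(x-x')$ with $\tilde K(\omega)=1/w(|\omega|)$, where $w=e^\phi$ and

$$\phi(r)=\gamma r^2+\int_{(0,\infty)}\log(1+r^2/\rho^2)\,N(d\rho).\tag{2}$$

Here $\gamma\ge0$, and $N$ is a positive measure for which (2) is finite. In the variable $r^2$ these are the Thorin–Bernstein functions; see Schilling, Song and Vondraček (2012). The norm is given by $\|h\|^2=(2\pi)^{-d}\int w(|\omega|)|\tilde h(\omega)|^2d\omega$.

Taking $N=0$ gives the Gaussian kernel. With $\gamma=0$, point masses $N$ give the Matérn kernels. Among them is the Laplace kernel, the stationary counterpart of Lin's kernel. Taking $N(d\rho)$ proportional to $\rho^{\beta-1}d\rho$ gives the stable kernels $\phi(r)=r^\beta$, $0<\beta<2$.

## 2 Statements of Our Results

**Assumption 1** *The kernel is given by (2), and $\int_{R^d}e^{-\phi(|\omega|)}d\omega<\infty$.*

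**Assumption 2** *$X$ has a density $q\le D_2$. Almost everywhere on the ball $|x-x_0|\le\delta$ we have $q\ge D_1$ and $1/2+D_3\le p\le1-D_3$. Here $\delta,D_1,D_2,D_3$ are positive constants.*

The case of a negative majority follows by exchanging the labels. Lin did not need the upper bound on $p$. We impose it because, where $p=1$, every value of $f$ above 1 also minimizes the hinge risk. We assume no continuity, and nothing about $p$ outside the ball.

Define

$$I(K)=\int_1^\infty\frac{\phi(r)^2}{r^2}dr,\qquad \Delta(s)=\int_{\{r:\,\phi(r)\ge s\}}\frac{\phi(r)^2}{r^2}dr,\qquad \nu=\log(1/\lambda).$$

**Theorem 1** *Under Assumptions 1 and 2, suppose $I(K)<\infty$. There are positive constants $\Lambda,C,c$, depending only on $K,\delta,D_1,D_2,D_3$, such that for every $\lambda<\Lambda$ the radius $\delta_\lambda=\delta-C\Delta(\nu/32)$ is at least $\delta/2$, and*

$$f_\lambda(x)=1\quad\text{whenever }|x-x_0|\le\delta_\lambda.\tag{3}$$

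*Moreover, for all $n$ and all $s>0$,*

$$Pr\Big\{\sup_{|x-x_0|\le\delta_\lambda}|\hat f(x)-1|>s\Big\}\le C\exp\{-cn\min(1,\lambda^2s^2)\}.\tag{4}$$

This covers every Matérn kernel in every dimension. The error is $O_p(n^{-1/2}\lambda^{-1})$ uniformly on the ball, which may be compared with (1).

Most of the theory developed since Lin's report lets $\lambda$ tend to zero. Steinwart (2003) proved convergence of the decision function in measure. Steinwart and Scovel (2007) and Blanchard, Bousquet and Massart (2008) obtained fast rates for the risk. For fixed $\lambda$, Cabannes and Vigogna (2023) proved exponential convergence of the misclassification rate, under global conditions which imply that some function in the kernel space has the Bayes sign almost everywhere. Theorem 1 requires no such function, and it identifies the value of $f_\lambda$ as well as its sign. The step from (3) to (4) uses the standard stability argument (Steinwart and Christmann, 2008), with an addition to control the offset.

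Statement (3) is related to the compact support of minimizers of variational problems with an $L_1$ term. This is known for differential operators of finite order; see Berkovitz and Pollard (1967), Bernis (1984), and Caflisch, Osher, Schaeffer and Tran (2015). Those results correspond to polynomial $w$, and we claim no new phenomenon in that case. Our operators may be nonlocal and of infinite order. We know of no earlier result that locates the point at which the phenomenon stops.

For the converse, let $d=1$. Let $P_0$ be the distribution under which $X$ is uniform on $[-1,1]$, with $p=3/4$ for $x>0$ and $p=1/4$ for $x<0$. By symmetry and convexity, $h_\lambda$ is odd and $b_\lambda=0$ is optimal. We take $f_\lambda=h_\lambda$. Recall that $\phi$ is regularly varying with index $\beta$ if $\phi(\kappa r)/\phi(r)\to\kappa^\beta$ as $r\to\infty$, for every $\kappa>0$.

**Theorem 2** *Under Assumption 1, let $d=1$ and $P=P_0$, and suppose $\phi$ is regularly varying with index $\beta>0$.*

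*(a) Suppose $I(K)=\infty$, and let $0<x_1<x_2<1$. Then for all sufficiently small $\lambda$, $f_\lambda$ is not identically 1 on $[x_1,x_2]$.*

*(b) Suppose $I(K)<\infty$. Let $L_\lambda$ be the least $L$ such that $f_\lambda=1$ on $[L,1/2]$. Then, as $\lambda\to0$,*

$$\Big(\frac{\beta^2}{2\pi}-o(1)\Big)\Delta(\nu)\le L_\lambda\le C\Delta(\nu).$$

Call $K$ *locally exact* if, whenever $P$ and $x_0$ satisfy Assumption 2, $\hat f(x_0)\to1$ in probability for every sufficiently small fixed $\lambda$.

**Corollary** *Under Assumption 1, let $d=1$ and let $\phi$ be regularly varying. Then $K$ is locally exact if and only if $I(K)<\infty$.*

For example, the stable kernel is locally exact if and only if $\beta<1/2$. In that case $L_\lambda$ has exact order $[\log(1/\lambda)]^{2-1/\beta}$. If $\phi(r)$ is asymptotic to $r^{1/2}(\log r)^{-a}$, the kernel is locally exact if and only if $a>1/2$.

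## 3 Discussion

Two logarithmic integrals are involved. Classically, $H_K$ contains nonconstant functions with flat pieces exactly when $\int_1^\infty\phi(r)r^{-2}dr<\infty$. Local exactness requires the same condition with $\phi$ squared. Karvonen and Oates (2026) call the stable kernels with $\beta<1$ Gevrey kernels, and show that they resemble Matérn kernels in needing space-filling designs for interpolation. For the SVM this family divides at $\beta=1/2$.

The following heuristic, which is not used in the proofs, explains the square. On its way to a flat piece, $f_\lambda-1$ oscillates with a growing frequency $r$ and an amplitude near $1/(\lambda w(r))$. Optimality requires the Fourier multiplier $w$ to reverse the sign of this oscillation. If the amplitude decays at the exponential rate $t$, the multiplier shifts the phase by an amount of order $t\phi'(r)$. Hence $t$ has order $1/\phi'(r)$, and lowering the log amplitude by $d\phi$ takes a distance of order $\phi'(r)^2dr$. The oscillation ends within a finite distance only if these distances have a finite sum.

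Theorem 2 concerns the value of the decision function, and does not say that its sign is wrong. We have proved necessity only for $d=1$ and regularly varying $\phi$. We have not proved that the constant $\beta^2/(2\pi)$ is attained.

## 4 The Proof of Our Results

The letters $c$ and $C$ denote positive constants that may change from line to line. They never depend on $n$, on $\lambda$, or on the induction index $k$. Throughout, $\lambda$ is sufficiently small. Let $W$ be the Fourier multiplier with symbol $w(|\omega|)$.

By (2), $\phi$ is increasing and $\phi(r)/r^2$ is nonincreasing. Also

$$r\phi'(r)=2\gamma r^2+\int\frac{2r^2}{\rho^2+r^2}N(d\rho)$$

is nondecreasing and at least $N(0,r]$. By Assumption 1 its limit exceeds $d$. Hence $2w(r)\le w(2r)\le w(r)^4$ for large $r$, and $w(r)\ge c(1+r)^{d+2\epsilon_0}$ for some $\epsilon_0\in(0,1)$. By the Sobolev embedding, $C\|h\|$ bounds the $L_2$ norm, the supremum, and the Hölder constant of order $\epsilon_0$ of $h$.

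We use two classical theorems, associated with Paley, Wiener, Ingham and Levinson; see Koosis (1988). Let $\vartheta\ge0$ be nondecreasing on $[0,\infty)$.

* **(P)** If $\int_1^\infty\vartheta(r)r^{-2}dr<\infty$, every interval supports a probability density whose Fourier transform is $O(e^{-\vartheta(|\omega|)})$.
* **(L)** If this integral diverges, a complex measure on $R$ that integrates $e^{\vartheta(|\omega|)}$ absolutely, and whose Fourier transform vanishes on an interval, is zero.

Suppose $\int_1^\infty\phi(r)r^{-2}dr<\infty$, as is the case when $I(K)<\infty$. Then $\phi(r)=o(r)$ and $\gamma=0$. Apply (P) to $\phi$ times a factor increasing slowly to infinity, take products over the coordinates, and convolve with an indicator. For any two distinct concentric balls this gives a function $0\le\psi\le1$ that equals 1 on the smaller, vanishes outside the larger, and satisfies $\tilde\psi=O(w^{-M})$ for every $M$. We call such a function a *cutoff*.

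Comparison with the zero function gives $\|h_\lambda\|\le\lambda^{-1/2}$. Since both labels have positive probability, $|b_\lambda|\le1+\|h_\lambda\|_\infty\le C\lambda^{-1/2}$. The subgradient condition for the minimum provides a measurable $\alpha(x,y)\in[0,1]$, equal to 1 if $yf_\lambda(x)<1$ and to 0 if $yf_\lambda(x)>1$, such that

$$2\lambda h_\lambda=E[\alpha(X,Y)YK(\cdot-X)],\qquad E[\alpha(X,Y)Y]=0.\tag{5}$$

Thus

$$2\lambda Wh_\lambda=\mu,\qquad \mu=q\,[p\,\alpha(\cdot,1)-(1-p)\alpha(\cdot,-1)],\qquad|\mu|\le q.\tag{6}$$

Finally, write $w(r)=\Psi(r^2)$. Formula (2) extends $\Psi$ holomorphically to the plane cut along $(-\infty,0]$, with $|\Psi(s)|\le\Psi(|s|)$. By Fatou's theorem it has boundary values almost everywhere on the cut. Put

$$\sigma(\rho)=-\frac{2}{\pi\rho}\,\mathrm{Im}\,\Psi(-\rho^2+i0).$$

**Lemma 4.1** *We have $|\sigma|\le2w'$ almost everywhere. For every $B>0$, the function*

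$$\Psi_B(s)=\Psi(s)-\int_0^B\frac{\rho^2}{\rho^2+s}\sigma(\rho)d\rho$$

*extends holomorphically to the complement of $(-\infty,-B^2]$, and $|\Psi_B(s)|\le2w(B)$ for $|s|\le B^2/2$.*

Proof: By (2), the argument of $\Psi(-\rho^2+i\epsilon)$ tends, as $\epsilon\downarrow0$, to a number between 0 and $\pi N(0,\rho]\le\pi\rho\phi'(\rho)$. Its modulus is at most $w(\rho)$ in the limit. This bounds $\sigma$. Cauchy's formula on the slit disc $|s|<B^2$ gives

$$\Psi_B(s)=\frac1{2\pi i}\int_{|\zeta|=B^2}\frac{\Psi(\zeta)}{\zeta-s}d\zeta,$$

from which the other assertions follow. $\triangle$

Let $\Pi_\rho$ be the probability distribution on $R^d$ with Fourier transform $\rho^2/(\rho^2+|\omega|^2)$. It gives mass at most $Ce^{-\rho s/2}$ to $\{|x|>s\}$. Define

$$T_Bu=\int_0^B\sigma(\rho)\,\Pi_\rho*u\,d\rho.$$

Then $W-T_B$ has symbol $\Psi_B(|\omega|^2)$. The next lemma uses exponential weights in the manner of Agmon (1982).

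**Lemma 4.2** *Suppose $I(K)<\infty$ and $\phi(B/2)\ge1$. Put $a=\sup_{r\ge B/2}\phi(r)/r$, fix $x^*\in R^d$, and let $\chi(x)=1/\sum_{j=1}^d\cosh[(x_j-x_j^*)/a]$. For every real $u$ with $u,Wu\in L_2$,*

$$\int\chi\,u\,[Wu-T_Bu+3w(B)u]\,dx\ge0.$$

Proof: Take $x^*=0$ and $\tau=1/(2a)$. Since $aB\ge2$, we have $\tau\le B/4$. Let $z$ be a complex vector with real part $\omega$ and $|\mathrm{Im}\,z|\le\tau$, and put $s=\sum z_j^2$. Then $\mathrm{Re}\,s\ge-B^2/16$, so $\Psi_B$ is holomorphic at $s$. We claim that $\mathrm{Re}\,\Psi_B(s)\ge-2w(B)$.

For $|s|\le B^2/2$ this is Lemma 4.1. Otherwise $|\omega|\ge B/2$, $\mathrm{Re}\,s\ge3|\omega|^2/4$ and $|\mathrm{Im}\,s|\le2\tau|\omega|$. Therefore

$$|\arg\Psi(s)|\le\frac{8\tau}{3|\omega|}\int\frac{|\omega|^2}{\rho^2+|\omega|^2}N(d\rho)\le\frac{8\tau\phi(|\omega|)}{3|\omega|}\le\frac43<\frac\pi2.$$

So $\mathrm{Re}\,\Psi(s)\ge0$, while $|\Psi(s)-\Psi_B(s)|\le\int_0^B|\sigma|\le2w(B)$. This proves the claim.

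It follows that $V(z)=1/[\Psi_B(s)+3w(B)]$ is bounded and holomorphic, with positive real part, for $|\mathrm{Im}\,z|\le\tau$. It is real and even on $R^d$. Denote the corresponding Fourier multiplier by $V$ as well. Let $y=Wu-T_Bu+3w(B)u$ and $\zeta=\chi y$. Then $u=Vy$, and

$$\int\chi uy=\int y\,V\zeta=\frac12\sum_{j,\pm}\int e^{\pm2\tau x_j}\zeta\,V\zeta.$$

Since $e^{\pm2\tau x_j}\zeta\in L_2$, the Paley–Wiener theorem for a strip and Plancherel's identity show that each of the last integrals equals

$$(2\pi)^{-d}\int\mathrm{Re}\,V(\omega\pm i\tau e_j)\,|\tilde\zeta(\omega\pm i\tau e_j)|^2d\omega\ge0,$$

where $e_j$ is the $j$th unit vector. $\triangle$

**Proof of Theorem 1:** Write $\mathcal B(r)$ for the closed ball of radius $r$ about $x_0$. Take a cutoff $\psi$ equal to 1 on $\mathcal B(\delta)$, and put

$$u=h_\lambda+(b_\lambda-1)\psi,\qquad v=2\lambda Wu=\mu+2\lambda(b_\lambda-1)W\psi.$$

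Then $\|u\|\le C\lambda^{-1/2}$, $\|v\|_2\le C$ and $\|v-\mu\|_\infty\le C\lambda^{1/2}$. On $\mathcal B(\delta)$ we have $u=f_\lambda-1$. There, by (6), $\mu\ge2D_1D_3$ where $u<0$, and $\mu\le-D_1D_3$ where $u>0$. Hence

$$uv\le-c|u|\quad\text{almost everywhere on }\mathcal B(\delta).\tag{7}$$

We iterate on shrinking balls, as in De Giorgi's method. Define $B_0$ by $w(B_0)=\lambda^{-1/8}$, and set

$$B_k=2^kB_0,\qquad w_k=w(B_k),\qquad a_k=\sup_{r\ge B_k/2}\frac{\phi(r)}r,\qquad \ell_k=Ma_k\phi(B_k),$$

where $M=\sqrt d\,(13+12d/\epsilon_0)$. Note that $a_kB_k\ge2$. Let $r_0=\delta$ and $r_{k+1}=r_k-2\ell_k$.

Put $t_j=\phi(B_j)/B_j$. On $[B_j/2,B_j]$ we have $t_j/2\le\phi(r)/r\le2t_j$. Thus

$$\sum_ka_k\phi(B_k)\le\sum_kB_ka_k^2\le4\sum_kB_k\sum_{j\ge k}t_j^2\le8\sum_jB_jt_j^2\le64\int_{B_0/2}^\infty\frac{\phi(r)^2}{r^2}dr.$$

Since $\phi(B_0/2)\ge\nu/32$, every $r_k$ is at least $\delta_\lambda=\delta-128M\Delta(\nu/32)$, which is at least $\delta/2$ for small $\lambda$. To obtain (3) it is enough to prove, for all $k$,

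$$\lambda|u|\le w_k^{-2}\quad\text{on }\mathcal B(r_k).\tag{8}$$

For $k=0$ the inequality holds on all of $R^d$, because $C\lambda^{1/2}\le\lambda^{1/4}$. Assume (8) up to $k$, and let $x\in\mathcal B(r_k-\ell_k)$. For $1\le j\le k$, the ball of radius $\ell_j$ about $x$ lies in $\mathcal B(r_j)$. If $B_{j-1}\le\rho\le B_j$, then $\rho\ell_j\ge M\phi(B_j)$, and so

$$\lambda|\Pi_\rho*u(x)|\le w_j^{-2}+C\lambda^{1/2}w_j^{-M/2}\le2w_j^{-2}.$$

For $\rho\le B_0$ the left side is at most $w_0^{-2}$. By Lemma 4.1,

$$\lambda|T_{B_k}u(x)|\le\sum_{j\le k}4/w_j\le8/w_0.$$

Let $y=v-2\lambda T_{B_k}u+6\lambda w_ku$. On $\mathcal B(r_k-\ell_k)$ we now have $|y-v|\le22/w_0$, so $uy\le-c|u|$ there by (7). On the whole space,

$$\int|uy|\le C\lambda^{-1/2}(1+\lambda^{1/2}w_k)\le Cw_k^4.$$

Apply Lemma 4.2 with $B=B_k$ and any $x^*\in\mathcal B(r_{k+1})$. Outside $\mathcal B(r_k-\ell_k)$ we have $|x-x^*|\ge\ell_k$, so $\chi\le2w_k^{-M/\sqrt d}$. Therefore

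$$\int_{\mathcal B(r_k-\ell_k)}\chi|u|\le Cw_k^{-9-12d/\epsilon_0}.\tag{9}$$

Suppose $|u(x^*)|>w_k^{-8}$. The Hölder constant of $u$ is at most $Cw_k^4$, so $|u|\ge w_k^{-8}/2$ on a ball of radius $cw_k^{-12/\epsilon_0}$ about $x^*$. This radius is at most $1/B_k\le\min(\ell_k,a_k/2)$. Hence this ball lies in $\mathcal B(r_k-\ell_k)$, and $\chi\ge1/(2d)$ on it. The left side of (9) is then at least $cw_k^{-8-12d/\epsilon_0}$, which is impossible when $w_0$ is large. So $|u(x^*)|\le w_k^{-8}\le w_{k+1}^{-2}$. This proves (8), and with it (3).

We turn to (4). Put $h_1=\hat h-h_\lambda$, $b_1=\hat b-b_\lambda$ and $\alpha_i=\alpha(X_i,Y_i)$. By (5),

$$\xi_n=\frac1n\sum\alpha_iY_iK(\cdot-X_i)-2\lambda h_\lambda,\qquad\zeta_n=\frac1n\sum\alpha_iY_i$$

are averages of bounded independent variables with mean zero. The number $-\alpha_iY_i$ is a subgradient of the $i$th loss at $f_\lambda(X_i)$. Comparing the sample objective at $\hat f$ and at $f_\lambda$ therefore gives

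$$\lambda\|h_1\|^2\le\langle\xi_n,h_1\rangle+\zeta_nb_1.\tag{10}$$

Let $J_i$ be the indicator that $Y_i=1$ and $X_i\in\mathcal B(\delta/2)$. If $b_1>\|h_1\|_\infty$, then $\hat f>f_\lambda$ everywhere. The left derivative of the $i$th loss at $\hat f(X_i)$ is then at least $-\alpha_iY_i$, and by (3) it is zero when $J_i=1$. Optimality of $\hat b$ forces $n^{-1}\sum\alpha_iJ_i\le\zeta_n$. In the same way, $b_1<-\|h_1\|_\infty$ forces $n^{-1}\sum(1-\alpha_i)J_i\le-\zeta_n$.

On $\mathcal B(\delta/2)$, (3) and (6) give

$$qp\,\alpha(\cdot,1)\ge D_1D_3+\mu,\qquad qp\,[1-\alpha(\cdot,1)]\ge D_1D_3-\mu.$$

Integrate these against a cutoff $\psi_0$ supported in $\mathcal B(\delta/2)$. Since $|\int\psi_0\mu|=2\lambda|\langle h_\lambda,\psi_0\rangle|\le C\lambda^{1/2}$, both $E\alpha_iJ_i$ and $E(1-\alpha_i)J_i$ are at least $c$. By Hoeffding's inequality, $|b_1|\le\|h_1\|_\infty$ except with probability at most $2e^{-cn}$. When this bound holds, (10) gives

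$$\|\hat f-f_\lambda\|_\infty\le C(\|\xi_n\|+|\zeta_n|)/\lambda.$$

An average of $n$ independent centered Hilbert space variables bounded by $C$ has norm above $s$ with probability at most $2e^{-ns^2/(2C^2)}$ (Pinelis, 1994). This gives (4). $\triangle$

For the converse we need to bound the influence of distant points on $W$.

**Lemma 4.3** *Let $d=1$, $\delta>0$ and $\phi(r)=o(r)$. Suppose $Q$ is real, belongs to every $L_2$ Sobolev space, vanishes on $[-\delta,\delta]$, and satisfies $\int w|\tilde Q|<\infty$. Then $|WQ(0)|\le C\|Q\|_\infty$, where $C$ depends only on $K$ and $\delta$.*

Proof: Define $w_{(j)}$, $W_{(j)}$ and $\sigma_{(j)}$ from the restriction of $N$ to $(0,j]$. Then $w_{(j)}$ has polynomial growth, $w_{(j)}\uparrow w$, and $|\sigma_{(j)}|\le2w'$.

First let $Q$ be smooth with compact support in $[\delta,\infty)$. Then $\tilde Q(-z)$ decreases faster than every power in the upper half plane. In the formula $W_{(j)}Q(0)=\pi^{-1}\mathrm{Re}\int_0^\infty w_{(j)}(\omega)\tilde Q(-\omega)d\omega$ we may therefore rotate the path onto the positive imaginary axis. The result is

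$$W_{(j)}Q(0)=\int_0^\infty\sigma_{(j)}(\rho)\int\frac\rho2e^{-\rho|y|}Q(y)\,dy\,d\rho.$$

By reflection, this also holds for support in $(-\infty,-\delta]$. Smooth truncations of a general $Q$ converge in every Sobolev norm. Hence

$$|W_{(j)}Q(0)|\le\|Q\|_\infty\int_0^\infty2w'(\rho)e^{-\delta\rho}d\rho.$$

The integral is finite. Now let $j\to\infty$, using dominated convergence. $\triangle$

**Proof of Theorem 2:** Fix $0<x_1<x_2<1$. Suppose that along some sequence $\lambda\to0$,

$$f=f_\lambda\text{ equals 1 on }[L,x_2],\quad\text{where }0<L\le x_1.\tag{11}$$

Here $L$ may depend on $\lambda$. We shall show that

$$I(K)<\infty\qquad\text{and}\qquad L\ge[\beta^2/(2\pi)-o(1)]\Delta(\nu).\tag{12}$$

This proves (a). If $I(K)<\infty$, then $\Delta$ is regularly varying, and Theorem 1 with $x_0=\delta=1/2$ gives the upper bound in (b). It also gives (11) with $L=L_\lambda$, $x_1=1/4$ and $x_2=1/2$. So (12) proves (b) as well.

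Regular variation gives $\log r=o(\phi(r))$, and $\phi(r\zeta)/\phi(r)\to\zeta^\beta$ uniformly on $[0,2]$. By (2), $|\phi(z)|\le\sqrt2\phi(|z|)$ for $|\arg z|\le\pi/4$. Vitali's theorem extends the convergence, with all derivatives in $\zeta$, to a complex neighborhood of 1. In particular $r\phi'(r)/\phi(r)\to\beta$, and $\phi''$ is eventually negative if $\beta<1$.

By (6), $|\tilde f|\le1/(2\lambda w)$, so $f$ is smooth. If $\int_1^\infty\phi(r)r^{-2}dr$ diverged, (L) with $\vartheta=\phi/2$ would give $f\equiv1$, although $f$ is odd. So the integral converges, $\phi(r)=o(r)$, and cutoffs exist.

Let $g=f'1_{[-L,L]}$ and $G(z)=\int e^{-izx}g(x)dx$. By (11) and oddness, $g=\psi f'$ for a fixed cutoff $\psi$ that equals 1 on $[-x_1,x_1]$ and vanishes outside $[-x_2,x_2]$. Split the convolution $\int\tilde\psi(\xi)\widetilde{f'}(\omega-\xi)d\xi$ where $|\xi|$ is a small fixed multiple of $|\omega|$. Using $\phi(\kappa r)\ge\kappa^2\phi(r)$ for $\kappa\le1$, we obtain, for each $\epsilon>0$ and all real $\omega$,

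$$|G(\omega)|\le C_\epsilon\lambda^{-1}e^{-(1-\epsilon)\phi(|\omega|)}.\tag{13}$$

The three lines theorem, applied to $G(z)e^{-(z-\omega)^2/s^2}$, gives for $s>0$ and $0\le\tau\le1$

$$|G(\omega+i\tau s)|\le e\Big[\sup_\xi|G(\xi)|e^{-(\xi-\omega)^2/s^2}\Big]^{1-\tau}\Big[\sup_\xi|G(\xi+is)|e^{-(\xi-\omega)^2/s^2}\Big]^\tau.\tag{14}$$

For fixed $\lambda$ and $t$, taking $s=10t$ shows that $G(z)=O(w(|\mathrm{Re}\,z|)^{-3/4})$ on the strip $0\le\mathrm{Im}\,z\le t$. This justifies the integrals and the contour shift below.

Define the density of the excess hinge risk, and its transforms, by

$$m=\tfrac12\big[p(1-f)_++(1-p)(1+f)_+-\tfrac12\big],\qquad Z(t)=\int_{-L}^Le^{tx}m(x)dx,\qquad\Gamma(t)=\log[\lambda Z(t)].$$

The function $m$ is even, vanishes at $\pm L$, and is at least $|f(x)-sign(x)|/8$. It is Lipschitz because $f(0)=0$. Since $f'=0$ almost everywhere on $\{|f|=1\}$, we have $m'=-\mu f'$ almost everywhere. On $[0,\infty)$, $\Gamma$ is nondecreasing with slope at most $L\le1$. Also $Z(0)\le l(f)\le1$.

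For smooth $\varphi$, integration by parts gives

$$\int\varphi g=2\varphi(0)-\int_{-L}^L\varphi'(x)[f(x)-sign(x)]dx.\tag{15}$$

Hence $|G(\omega+is)-2|\le8|\omega+is|Z(s)$. At the point $\omega>0$ where $\phi(\omega)=3\nu$, (13) gives $|G(\omega)|\le1$. So $Z(0)\ge1/(8\omega)\ge\nu^{-C}$. We conclude that

$$-\nu-C\log\nu\le\Gamma(0)\le-\nu,\qquad|G(\omega+is)|\le\nu^C(1+|\omega|+s)Z(s)\quad(s\ge0).\tag{16}$$

We need two more lemmas. The first is a weighted identity of the Rellich–Pohozaev type.

**Lemma 4.4** *Under (11), for $t\ge1$ and with $z=\omega+it/2$,*

$$tZ(t)=\frac{2\lambda}\pi\int_0^\infty|G(z)|^2\,\mathrm{Im}\frac{w(z)}z\,d\omega+tZ(t)\,\mathcal E,\tag{17}$$

*where, with $C$ independent of $t$,*

$$|\mathcal E|\le\nu^C\Big[\lambda^{1/2}+\int_0^{t/2}(1+\rho)w'(\rho)e^{\Gamma(\rho)+\Gamma(t-\rho)-\Gamma(t)}d\rho\Big].$$

Proof: Let

$$R(y)=\frac12\int e^{tx}g(x)[f(x+y)+f(x-y)]dx.$$

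From $m'=-\mu f'$, (6) and Parseval's identity,

$$tZ(t)=\int e^{tx}g\mu\,dx=2\lambda WR(0).$$

Let $F=f$ on $[-L,L]$ and $F(x)=sign(x)$ elsewhere. Define $R_0$ in the same way as $R$, with $F$ in place of $f$. By (11), $R-R_0$ vanishes for $|y|\le x_2-x_1$. Both $f-F$ and its derivative are bounded by $C\lambda^{-1/2}$. So (15) and (16) give $\|R-R_0\|_\infty\le\nu^C\lambda^{-1/2}tZ(t)$. By Lemma 4.3, replacing $R$ by $R_0$ contributes at most $\nu^C\lambda^{1/2}$ to $|\mathcal E|$.

The function $R_0$ has compact support, and $F'=g$. Taking the Fourier transform of $R_0'$ gives $\tilde R_0(\omega)=\mathrm{Im}\,A(\omega)/\omega$, where $A(z)=G(z)G(it-z)$. Thus

$$WR_0(0)=\frac1\pi\lim_{\epsilon\downarrow0}\mathrm{Im}\int_\epsilon^\infty\frac{w(\omega)A(\omega)}\omega d\omega.$$

Deform the path into a quarter circle from $\epsilon$ to $i\epsilon$, the segment from $i\epsilon$ to $it/2$, and the horizontal half line from $it/2$. On the segment, $A$ is real and $\mathrm{Im}\,w(i\rho+0)=-\pi\rho\sigma(\rho)/2$. On the half line, $A(z)=|G(z)|^2$. Since $w(0)=1$,

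$$WR_0(0)=\frac12A(0)-\frac12\int_0^{t/2}\sigma(\rho)A(i\rho)d\rho+\frac1\pi\int_0^\infty|G(z)|^2\,\mathrm{Im}\frac{w(z)}zd\omega.$$

Here $A(0)=2G(it)$ and $A(i\rho)=G(i\rho)G(i(t-\rho))$. Bounding the first two terms by (16) and Lemma 4.1 completes the proof. $\triangle$

The second lemma identifies values of $t$ at which (17) could not hold, because the frequencies that matter would enter with the wrong sign. Fix $\theta\in(2\pi,4\pi)$.

**Lemma 4.5** *Under (11), there is no subsequence along which numbers $t=t_\lambda$ and $\Omega=\Omega_\lambda$ satisfy all of the following conditions.*

*(i) $t\phi'(\Omega)=\theta$ and $\Omega\ge\nu^{1/2}$.*

*(ii) For some constant $C$ and every fixed $\kappa\in[3/4,2]$,*

$$\Gamma(\kappa t)/\kappa\le\Gamma(t)+[1-1/\kappa+C(\kappa-1)^2+o(1)]\phi(\Omega).$$

*(iii) $\Gamma(\rho)+\Gamma(t-\rho)-\Gamma(t)\le-3\phi(\rho)$ whenever $\nu/2\le\rho\le t/2$.*

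Proof: Suppose the conditions hold. By (i), $t\to\infty$, and $t/\Omega$ has exact order $1/\phi(\Omega)$.

We first show that $\mathcal E\to0$. For $\rho\le\nu/2$, the exponent in the bound for $\mathcal E$ is at most $\Gamma(\rho)\le-\nu/2$. This part of the integral is at most $(1+\nu)w(\nu)\lambda^{1/2}=\lambda^{1/2-o(1)}$. By (iii), the remaining part is at most $\int_{\nu/2}^\infty w'/w^2=1/w(\nu/2)$. Both bounds tend to zero faster than every power of $1/\nu$.

Next fix a small $\epsilon>0$. Uniformly in the band $|\omega/\Omega-1|\le\epsilon$, the argument of $w(z)/z$ is

$$\mathrm{Im}\,\phi(z)-\arg z=\frac\theta2(\omega/\Omega)^{\beta-1}+o(1).$$

This lies in $(\pi,2\pi)$. So the band makes a nonpositive contribution to (17).

For $\omega\ge0$ outside the band, put $r=\max(\omega,\Omega)$. All the following $o(\cdot)$ terms are uniform in $\omega$. Apply (14) with $s=\kappa t$ and $\tau=1/(2\kappa)$.

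The first supremum in (14) is at most $\lambda^{-1}\exp\{-\phi(\omega)+o(\phi(r))\}$. To see this, take $\epsilon'>0$ arbitrarily small. For $|\xi-\omega|\le\epsilon'r$, use (13) and regular variation. For other $\xi$, use $|G(\xi)|\le C/\lambda$ and the Gaussian factor, noting that

$$\phi(r)t^2/r^2\le\phi(\Omega)t^2/\Omega^2\to0.$$

By (16) and (i), the second supremum is at most $\lambda^{-1}\exp\{\Gamma(\kappa t)+o(\phi(r))\}$. Also $|w(z)|\le w(\omega+t)=\exp\{\phi(\omega)+o(\phi(r))\}$. Combining these bounds with (ii),

$$\lambda|G(z)|^2|w(z)|\le Z(t)\exp\Big\{(1-1/\kappa)[\phi(\Omega)-\phi(\omega)]+[C(\kappa-1)^2+o(1)]\phi(r)\Big\}.$$

Outside the band, $|\phi(\Omega)-\phi(\omega)|\ge c\phi(r)$. Choose a fixed $\kappa$ slightly larger than 1 above the band, and a fixed $\kappa$ slightly smaller than 1 below it. In both cases the right side is at most $Z(t)e^{-c\phi(r)}$.

Since $|z|\ge1$ and $\int_0^\infty e^{-c\phi(\max(\omega,\Omega))}d\omega\to0$, (17) now gives $tZ(t)\le o(1)\,tZ(t)$. This is impossible because $Z(t)>0$. $\triangle$

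We now prove (12). Suppose first that $\beta>1/2$. Define $\Omega$ by $\phi(\Omega)=\nu$, and let $t=\theta/\phi'(\Omega)$. Then (i) holds. Also $t=O(\Omega/\phi(\Omega))=o(\nu)$, so (iii) is vacuous. By (16), $\Gamma(\kappa t)=-\nu+o(\nu)$ for every fixed $\kappa>0$, which gives (ii). This contradicts Lemma 4.5. Hence $\beta\le1/2$.

For large $s$, say $s\ge s_0$, let $\Omega(s)$ be the large solution of $s\phi'(\Omega)=\theta$, and put $S(s)=\phi(\Omega(s))$. Then $\Omega(s)\ge s$, and $S$ is increasing and regularly varying with index $\beta/(1-\beta)\in(\beta,1]$. We claim that, for small $\lambda$,

$$\Phi(s)=\frac{\Gamma(s)}s-\int_{s_0}^s\frac{S(x)}{x^2}dx$$

does not attain its supremum over $[s_0,\infty)$.

Suppose that along a subsequence the supremum is attained at $t$. Then

$$\frac{\Gamma(s)}s\le\frac{\Gamma(t)}t+\int_t^s\frac{S(x)}{x^2}dx,\qquad s\ge s_0.\tag{18}$$

We check the conditions of Lemma 4.5 with $\Omega=\Omega(t)$. Taking $s=2t$ gives

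$$S(2t)\ge\Gamma(2t)-2\Gamma(t)\ge-\Gamma(t)\ge\nu-t.$$

Hence $t\ge\nu^{1/2}$, and (i) holds. Taking $s=\kappa t$ gives

$$\Gamma(\kappa t)/\kappa\le\Gamma(t)+S(t)\Big[\int_1^\kappa x^{\beta/(1-\beta)-2}dx+o(1)\Big],$$

which implies (ii). Finally, let $\nu/2\le\rho\le t/2$. Taking $s=\rho$ and $s=t-\rho$ gives

$$\Gamma(\rho)+\Gamma(t-\rho)-\Gamma(t)\le-\rho\int_\rho^{2\rho}\frac{S(x)}{x^2}dx\le-\frac{S(\rho)}2\le-3\phi(\rho),$$

since $S$ has a larger index than $\phi$. So (iii) holds too. This contradiction proves the claim.

Since $\Phi$ is continuous, the claim implies $\Phi(s)\le\limsup_{x\to\infty}\Phi(x)$ for every $s\ge s_0$. Because $\limsup\Gamma(x)/x\le L$, we obtain

$$L\ge\frac{\Gamma(s)}s+\int_s^\infty\frac{S(x)}{x^2}dx=\frac{\Gamma(s)+S(s)}s+\frac1\theta\int_{\Omega(s)}^\infty\phi'(r)^2dr.$$

The equality follows from Tonelli's theorem and the substitution $r=\Omega(x)$. The last integral is therefore finite. Since $r\phi'(r)/\phi(r)\to\beta$, we have $I(K)<\infty$.

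Now choose $s$ so that $S(s)=-\Gamma(0)$. Then $\Gamma(s)+S(s)\ge0$, and $S(s)/\nu\to1$ by (16). As $\Delta$ is regularly varying, $L\ge[\beta^2/\theta-o(1)]\Delta(\nu)$. Letting $\theta\downarrow2\pi$ gives (12). $\triangle$

**Proof of the Corollary:** Sufficiency is Theorem 1. Suppose $I(K)=\infty$, so that $\beta\ge1/2$, and take $P=P_0$. By Theorem 2(a), each set

$$\{x\in(0,1):f_\lambda(x)\ne1\text{ for some }\lambda<1/k\},\qquad k=1,2,\dots,$$

is open and dense in $(0,1)$. By Baire's theorem, some $x$ lies in all of them.

For fixed $\lambda$, both $\|\hat h\|$ and $|\hat b|$ are bounded once the sample contains both labels. Inequality (10), which does not use $I(K)<\infty$, then gives $\hat h\to h_\lambda$ in probability. Hence $\hat f(x)-\hat f(-x)\to2f_\lambda(x)$, and this limit differs from 2 for arbitrarily small $\lambda$. Local exactness, applied at $x$ and, with the labels exchanged, at $-x$, would make the limit 2 for all small $\lambda$. So $K$ is not locally exact. $\triangle$
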